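# Exp-Concave Online Optimization with Two-Point Feedback Has Minimax Regret $d^{5/2}$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Exp-concave losses, such as those of portfolio selection, allow regret $O(d\log T)$ in dimension $d$ when each loss is revealed in full, with no bound on the gradients. We determine what remains of this guarantee when only two function values are revealed per round. Against an adaptive adversary and over the worst convex body, the minimax expected regret to a fixed comparator is $\alpha^{-1}\min\{T,\ d\sqrt T,\ d^{5/2}\}$ up to logarithmic factors, where $\alpha$ is the exp-concavity parameter. Thus the regret stops growing polynomially only after about $d^3$ rounds, and the eventual price of two-point feedback is a factor $d^{3/2}$. The upper bound comes from a second-order algorithm that extracts one bit from each pair of values. The lower bound holds even for bounded losses that are negative logarithms of affine functions.

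## 1 Introduction

Let $K\subset\mathbb R^d$ be a convex body. A function $f:K\to\mathbb R$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave. We study the online minimization of such functions when the learner evaluates each one at two points and sees nothing else. Examples include the squared loss on a bounded range and the logarithmic loss of portfolio selection [5]. These losses need not be strongly convex, and the logarithmic loss has no uniform gradient bound.

With full information the problem is well understood. Continuous exponential weights has regret $O(\alpha^{-1}d\log T)$ on every convex body, and the online Newton step has logarithmic regret for bounded gradients [8]. For portfolios, Luo et al. [12] removed the gradient bound by adding a barrier to the Newton step and restarting. Mhammedi and Rakhlin [14] and Zimmert et al. [23] obtained faster variants. All of these methods see at least a full gradient in each round.

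Two-point feedback was introduced by Agarwal et al. [1]. For Lipschitz convex losses the optimal regret has order $\sqrt{dT}$ [6, 18]. For strongly convex losses it is logarithmic in $T$ [1, 22]. For exp-concave losses, the logarithmic bound of [1] uses $d+1$ values per round, smoothness and bounded gradients. We know of no published two-point bound for this class that improves on $\sqrt T$.

A separate line of work estimates curvature from single function values. Gaussian search methods use such estimates to update a covariance matrix [21] or its inverse [13]. Bandit Newton methods [2, 10, 19] use them to obtain $\sqrt T$ regret, and the best adversarial bound for bounded convex losses is $\widetilde O(d^{3/2}\sqrt T)$ [2]. Rajaraman and Han [17] showed that unknown curvature makes convex bandits harder than linear bandits. Their argument relies on noisy single values and does not cover two exact values.

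In the Lipschitz convex case, the two-point rate is what one gets by spending $d$ rounds on each gradient. The same accounting suggests a regret of $\widetilde O(d^2)$ for exp-concave losses. We show that the right exponent is $5/2$.

- **Lower bound.** We construct a convex body on which every learner has regret $\Omega(\min\{T,d\sqrt T,d^{5/2}\}/\log^2 d)$. The losses have almost no curvature in the direction of the comparator, and the adversary keeps this direction hidden for $\widetilde\Omega(d^3)$ rounds.
- **Upper bound.** We give an algorithm with regret $O(d^{5/2}\log^5(dT))$ on every convex body. It assumes no smoothness and no bound on values or gradients. Simpler strategies match the other two regimes.
- **One bit suffices.** The algorithm only tests whether the difference of the two values exceeds a threshold. The lower bound applies to learners that see both values exactly.

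## 2 Notation and Symbols

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for the closed ball, and $\|v\|_A^2=v^\top Av$. The Bregman divergence of $\phi$ is $D_\phi(u,x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle$. The letters $C,c_0,d_0$ denote positive absolute constants, and $C$ may change between occurrences. We assume $T\ge2$.

Let $\phi$ be a $\nu$-self-concordant barrier for $K$. Increasing $\nu$ if necessary, we assume $\nu\ge d$. Every convex body has such a barrier with $\nu=d$ [11]. We use four standard facts [15, 16], for $x\in\operatorname{int}K$ and $y\in K$.

- **(F1)** If $\chi$ is $\phi$ plus a convex quadratic, then $D_\chi(y,x)\ge\omega(\|y-x\|_{\nabla^2\chi(x)})$, where $\omega(r)=r-\log(1+r)$.
- **(F2)** If $\|z\|_{\nabla^2\phi(x)}\le1$, then $x+z\in K$.
- **(F3)** If $\langle\nabla\phi(x),y-x\rangle\ge0$, then $\|y-x\|_{\nabla^2\phi(x)}\le3\nu$.
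- **(F4)** For $0\le\theta<1$, we have $\phi(x+\theta(y-x))\le\phi(x)-\nu\log(1-\theta)$.

For the upper bounds, we choose coordinates in which $\phi$ is minimized at $0$ and $\nabla^2\phi(0)=I$. Put $K'=(1-1/T)K$. By (F2) and (F3), for $x\in K'$,

$$\mathbb B(0,1)\subset K\subset\mathbb B(0,3\nu),\qquad \mathbb B(x,1/T)\subset K,\qquad \nabla^2\phi(x)\preceq(3\nu T)^2I. \tag{1}$$

Let $F\ge0$ be concave on $K$. Since $-u/(3\nu)\in K$ for $u\in K$,

$$F(u)\le4\nu F(0)\le4\nu T\,F(x)\qquad(u\in K,\ x\in K'). \tag{2}$$

An affine function $\ell$ on $\mathbb R^d$ is *admissible* if it is nonnegative on $K$ and not identically zero. For $x\in K'$ and $g=-\nabla\ell/\ell(x)$, (F2), (1) and (2) give

$$\frac{\ell(u)}{\ell(x)}=1-\langle g,u-x\rangle,\qquad \|g\|_{\nabla^2\phi(x)^{-1}}\le1,\qquad \|g\|\le T. \tag{3}$$

The algorithm uses the parameters

$$N=10\nu T,\quad \epsilon=N^{-3},\quad b=\frac1{8\log N},\quad \lambda=\frac1{36\nu^2},\quad m=\lfloor\log_2T\rfloor+1,$$

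$$R=\sqrt{32m\nu\log N},\quad a=\frac1{24R},\quad \kappa=\frac{12a^2}d,\quad p=\frac1{3m}.$$

## 3 Optimization with Sign Probes

### 3.1 Two-Point Feedback

In round $t$ the adversary chooses an $\alpha$-exp-concave loss $f_t:K\to\mathbb R$. At the same time, the learner chooses $X_t,X_t'\in K$. It then sees $f_t(X_t)$ and $f_t(X_t')$. Both players may randomize, and the adversary may use the learner's earlier queries. The regret to $u\in K$ and the minimax regret are

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\Big(\frac{f_t(X_t)+f_t(X_t')}2-f_t(u)\Big),\qquad \mathfrak R(d,T)=\sup_K\ \inf_{\text{learner}}\ \sup_{\text{adversary},\,u}\mathbb E\,\mathrm{Reg}_T(u).$$

The comparator is fixed before play. For a fixed sequence of losses, this is the expected regret to the best point in hindsight. Replacing $f_t$ by $\alpha f_t$, we take $\alpha=1$ in the algorithms and proofs.

### 3.2 The Probe Game

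A tangent plane of $e^{-f_t}$ is an admissible function, and two nearby values essentially reveal its sign at one point of our choice. We work with this bit because it does not depend on how the tangent plane is normalized.

A *probe* is a pair $(c,z)\in K'\times\mathbb R^d$. Its *slope* under an admissible $\ell$ is $y=1-\ell(c+z)/\ell(c)$. To run a probe, draw an independent threshold $r$ with density $b/|r|$ on $\{\epsilon\le|r|\le N\}$ and return

$$Q=r\,\mathbf 1\{\ell(c+z/r)<0\}=r\,\mathbf 1\{y/r>1\}.$$

So $Q$ lies between $0$ and $y$. For $|y|\le N$, integrating over $r$ gives

$$|\mathbb EQ-by|\le b\epsilon,\qquad \mathbb EQ^2\le by^2/2,\qquad \mathbb E\log(1+Q)\ge b\log(1+y)-b\epsilon. \tag{4}$$

The last inequality assumes $y>-1$. It uses $\log(1+r)\ge r/(1+r)$.

A round of the *probe game* has three stages. The learner announces $x_t\in K'$. The adversary, knowing $x_t$ and the whole past, chooses an admissible $\ell_t$. The learner then runs one probe, drawn with fresh randomness, and sees only $Q$.

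**Theorem 1.** *Suppose that a strategy in the probe game satisfies*

$$\mathbb E\sum_{t=1}^T\log\frac{\ell_t(u)}{\ell_t(x_t)}\le\mathcal B$$

*for every adversary and every $u\in K'$. Implement it as follows. Put*

$$\rho=N^{-8},\qquad w=c+z/r-x_t,\qquad \delta=\frac{\rho^2}{dT^2(1+\|w\|)^2}.$$

*Draw $X_t$ uniformly from $\mathbb B(x_t,\rho/T)$, set $X_t'=X_t+\delta w$, and return*

$$Q=r\,\mathbf 1\{f_t(X_t')-f_t(X_t)>-\log(1-\delta)\}.$$

*Then $\mathbb E\,\mathrm{Reg}_T(u)\le\mathcal B+C\log N$ for every adversary and every $u\in K$.*

**Remark:** The base point $c$ need not be close to $x_t$. Several learners at different positions can therefore share the feedback, while the loss is paid only near $x_t$.

## 4 Update Rule for Mean and Precision

### 4.1 Stochastic Update

A base learner keeps a mean $x\in K'$ and a precision matrix $A\succeq\lambda I$. It starts at $(0,\lambda I)$ and has two kinds of steps.

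> **Algorithm 1: Steps of a base learner**
>
> **Mean step.**
> 1. Set $H=A+\nabla^2\phi(x)$ and draw $\zeta$ uniformly from the unit sphere.
> 2. Run the probe $(x,H^{-1/2}\zeta)$ and set $e=aQH^{1/2}\zeta$.
> 3. Replace $x$ by $\arg\min_{x'\in K'}\ \langle e,x'\rangle+\frac12\|x'-x\|_A^2+D_\phi(x',x)$.
>
> **Precision step.**
> 1. Draw $\xi\sim\mathcal N(0,I)$ and run the probe $(x,A^{-1/2}\xi)$.
> 2. Set $M=\kappa\min\{1,Q^2\}(\xi\xi^\top-I)$ and $\widetilde A=A^{1/2}(I+M)A^{1/2}$.
> 3. Replace $A$ by $\widetilde A$, with every eigenvalue below $\lambda$ raised to $\lambda$.

The mean step combines a barrier with a learned quadratic, as in [12]. The formula for $\widetilde A$ is the Gaussian inverse-covariance update of Lyu and Tsang [13], with a bounded function of the probe outcome in place of the objective value. Its expected increment is a multiple of $gg^\top$, and the multiple shrinks when $\|g\|_{A^{-1}}$ is large. The gradient is thus normalized even though its norm is never observed.

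We measure progress towards a comparator $u$ by

$$\Psi_u(x,A)=\tfrac12\|u-x\|_A^2+D_\phi(u,x)-\tfrac12\log\det(A/\lambda).$$

**Theorem 2.** *Let $\ell$ be admissible, let $x,u\in K'$ and $A\succeq\lambda I$, and suppose that $\|u-x\|_A\le R$. Let $\Delta_{\rm mean}$ and $\Delta_{\rm prec}$ be the expected changes of $\Psi_u$ under the two steps, each taken from $(x,A)$. Then*

$$\Delta_{\rm mean}+\Delta_{\rm prec}\le\frac{ab}d\Big(\log\frac{\ell(x)}{\ell(u)}+\frac1T\Big).$$

### 4.2 Combining Base Learners

Theorem 2 stops applying when $u$ leaves the ellipsoid of radius $R$. By then the potential has grown, so the regret to $u$ is negative in expectation. This surplus pays for passing $u$ to a fresh base learner. Negative regret is used in a similar way in [12, 23], and Mhammedi and Rakhlin [14] combine it with learners on geometric intervals, a device going back to [9].

Let $\mathrm{val}(j)$ be the exponent of the largest power of $2$ dividing $j$. Base learner $j\in\{1,\dots,T\}$ is *active* in rounds $j\le t<j+2^{\mathrm{val}(j)}$. At most one learner of each valuation is active in a round. Hence between $1$ and $m$ learners are active.

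> **Algorithm 2: General framework**
>
> Give each base learner $j$ the state $(x^j,A^j)=(0,\lambda I)$ and the weight $w^j=1$. In round $t$:
> 1. Announce $x_t=\sum_jw^jx^j/\sum_jw^j$, summing over the active learners.
> 2. Perform at most one action. For each active $j$, each of the following has probability $p$:
>    - a mean step of learner $j$;
>    - a precision step of learner $j$;
>    - a weight step, which runs the probe $(x_t,x_t-x^j)$ and multiplies $w^j$ by $1+Q$.
>
>    With the remaining probability, run the probe $(x_t,0)$ and change nothing.

## 5 Regret Rate

**Upper Bound:** The first guarantee below is polylogarithmic in $T$. The other two cover short horizons.

**Theorem 3.** *Let $K$ have a $\nu$-self-concordant barrier with $\nu\ge d$. For every adversary and every $u\in K$, Algorithm 2, implemented as in Theorem 1, satisfies*

$$\mathbb E\,\mathrm{Reg}_T(u)\le\frac C\alpha\,d\,\nu^{3/2}\log^5N.$$

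*There are also learners with the guarantees $C\alpha^{-1}\sqrt{d\nu T}\log^2N$ and $\alpha^{-1}T\log(4\nu)$.*

**Remark:** A round requires a constant number of matrix decompositions and at most one convex minimization. For portfolios of $n$ assets, the logarithmic barrier gives regret $O(n^{5/2}\log^5(nT))$ for arbitrary positive price relatives.

**Lower Bound:** None of the three regimes can be improved by more than logarithmic factors.

**Theorem 4.** *For every $d\ge d_0$ there is a symmetric convex body $K\subset\mathbb R^d$ with the following property. For every $T\ge d$ and every learner, there are an adversary and a point $u\in K$ such that*

$$\mathbb E\,\mathrm{Reg}_T(u)\ge\frac{c_0}\alpha\min\Big\{\frac T{\sqrt{\log d}},\ \frac{d\sqrt T}{\log d},\ \frac{d^{5/2}}{\log^2d}\Big\}.$$

*Each $e^{-\alpha f_t}$ is affine and takes values in $[1/2,3/2]$ on $K$.*

**Remark:** Informally, the gradients look like standard Gaussians, except along one hidden direction $n$. There they have mean $-\theta$ and almost no variance, so the comparator gains about $\theta$ per round and pays nothing for curvature. A query direction with correlation $\tau$ to $n$ reveals about $\theta^2\tau^2+\tau^4$ nats. With $\theta\approx\tau\approx d^{-1/2}$, collecting $d$ nats takes $d^3$ rounds and costs $d^{5/2}$. A learner could try to amplify the correlation as in a power iteration. The adversary prevents this by adjusting $n$ whenever a query correlates too well. These lazy corrections, and the accounting of what they reveal, resemble the update rounds of private multiplicative weights [7].

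Taking $\nu=d$ in Theorem 3 gives the minimax rate.

**Corollary 5.** *For $T\ge d\ge d_0$,*

$$\frac{c_0}{\log^2d}\ \le\ \frac{\alpha\,\mathfrak R(d,T)}{\min\{T,\ d\sqrt T,\ d^{5/2}\}}\ \le\ C\log^5(dT).$$

## 6 Conclusions

We determined the minimax regret of exp-concave online optimization with two-point feedback, up to logarithmic factors. It is linear until $T\approx d^2$, grows as $d\sqrt T$ until $T\approx d^3$, and then stays at $d^{5/2}$. The lower bound uses an adaptive adversary and a specially constructed body. It does not settle the exponent for oblivious adversaries or for particular bodies such as the simplex. The upper bound is for a fixed comparator, and we have not optimized its logarithmic factors.

## A Proof of Theorem 1

Fix a round, condition on the past and on $f_t$, and drop the index $t$. Put $F=e^{f(x)-f}$. This function is concave and positive, and $F(x)=1$. Since $\mathbb B(x,1/T)\subset K$, we have $|F(x')-1|\le T\|x'-x\|$ on that ball. Supergradients of $F$ on $\mathbb B(x,1/(2T))$ have norm at most $4T$. Both $X$ and $X'$ lie in $\mathbb B(x,2\rho/T)$, and $F$ is almost surely differentiable at both.

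Let $\ell$ be the tangent plane of $F$ at $X$. Then $\ell\ge F$ on $K$, so $\ell$ is admissible. It is independent of the probe and the threshold. We have $\ell(x)\le1+5\rho$ and $F(X),F(X')\ge1-2\rho$. Therefore

$$\frac{f(X)+f(X')}2-f(u)\le\log\frac{\ell(u)}{\ell(x)}+10\rho. \tag{5}$$

**Lemma 1.** *The returned value differs from the outcome of the probe under $\ell$ with probability at most $N^{-2}$.*

*Proof.* The implementation tests whether $\widehat\ell<0$, where $\widehat\ell=F(X)+(F(X')-F(X))/\delta$. The probe tests whether $\ell(x+w)<0$.

Condition on the probe and the threshold. By concavity,

$$0\le\langle\nabla F(X),w\rangle-\frac{F(X')-F(X)}\delta\le\langle\nabla F(X)-\nabla F(X'),w\rangle.$$

The points $X$ and $X'$ are uniform on balls of radius $\rho/T$ whose centers differ by $\delta w$. The total variation distance between their laws is at most $dT\delta\|w\|/\rho$. So the right side has expectation at most $8T\|w\|\cdot dT\delta\|w\|/\rho\le8\rho$. Also $|\langle\nabla F(X),x-X\rangle|\le4\rho$. Hence $\mathbb E|\widehat\ell-\ell(x+w)|\le12\rho$.

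If the tests disagree, then $|\widehat\ell-\ell(x+w)|\ge\sqrt\rho$ or $|\ell(x+w)|<\sqrt\rho$. The first event has probability at most $12N^{-4}$.

For the second, note that $\ell(x+w)=\ell(c)(1-y/r)$, and that $\ell(c)\ge\ell(x)/N\ge1/N$ by (2). The event thus implies $|1-y/r|\le N^{-3}$. Given $y$, this fixes the sign of $r$ and confines $\log|r|$ to an interval of length at most $3N^{-3}$. Its probability is at most $3bN^{-3}$. The two bounds sum to at most $N^{-2}$, because $N\ge20$. ∎

*Proof of Theorem 1.* Let $u\in K'$. Consider an ideal process in which the queries are generated as stated, but the strategy receives the true probe outcomes under the tangent planes $\ell_t$. This is an instance of the probe game. By (5), its expected regret is at most $\mathcal B+10\rho T$.

By Lemma 1, the real and ideal processes can be coupled to agree with probability at least $1-1/T$. By (2), each term of the regret has absolute value at most $2\log N$ in both processes. Their expected regrets therefore differ by at most $4\log N$.

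For general $u\in K$, exp-concavity gives $f_t((1-1/T)u)\le f_t(u)-\log(1-1/T)$. Replacing $u$ by $(1-1/T)u$ costs at most $2$ in total. ∎

## B Proof of Theorem 2

Put

$$g=-\frac{\nabla\ell}{\ell(x)},\quad v=u-x,\quad s=\langle g,v\rangle<1,\quad L=\|g\|_{A^{-1}},\quad \vartheta=\min\{1,L^2\}.$$

If $g=0$, then $Q=0$, neither step changes the state, and the theorem is trivial. We assume $g\ne0$.

**Lemma 2.** *For any step size $a\in(0,1/2]$, if $\|v\|_A\le R$, then*

$$\Delta_{\rm mean}\le\frac{ab}d\Big(s+\frac{a\vartheta}2+\frac1{2T}\Big).$$

*Proof.* Let $\chi=\frac12\|\cdot\|_A^2+\phi$, so that $H=\nabla^2\chi(x)$. Let $x^+$ be the new mean. Its optimality over $K'$ gives

$$D_\chi(u,x^+)-D_\chi(u,x)\le\langle e,v\rangle+\langle e,x-x^+\rangle-D_\chi(x^+,x).$$

The slope of the probe is $y=\langle H^{-1/2}g,\zeta\rangle$. By (3), $\|g\|_{H^{-1}}^2\le\vartheta$. Hence $|y|\le1$ and $\mathbb Ey^2\le\vartheta/d$. In particular $\|e\|_{H^{-1}}=a|Q|\le1/2$. By (F1), the last two terms above sum to at most

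$$\sup_{r\ge0}\big(a|Q|r-\omega(r)\big)=-a|Q|-\log(1-a|Q|)\le a^2Q^2.$$

Now (4) and $\mathbb E\zeta\zeta^\top=I/d$ give

$$\Delta_{\rm mean}\le\frac{ab}ds+ab\epsilon\|v\|_H+\frac{a^2b\vartheta}{2d}.$$

By (1), $\|v\|_H\le R+18\nu^2T$. Since $R\le2N$ and $d\le\nu$, we get $d\epsilon\|v\|_H\le1/(2T)$. ∎

**Lemma 3.** *Let $h=A^{-1/2}g$. There is a number $\beta\ge0$ with $\vartheta/6-\epsilon^2\le\beta\le\vartheta$ such that*

$$\mathbb EM=\kappa b\beta\,\frac{hh^\top}{L^2},\qquad \mathbb E\operatorname{tr}M^2\le16\kappa^2d^2\vartheta.$$

*Proof.* Rotate the coordinates of $\xi$ so that $h$ lies along the first axis. The slope is then $y=L\xi_1$. Averaging over the threshold gives

$$G(y):=\mathbb E_r\min\{1,Q^2\}=b\int_\epsilon^N\min\{1,r^2\}\,\mathbf 1\{r<|y|\}\,\frac{dr}r.$$

This function is Lipschitz, and $yG'(y)=b\min\{1,y^2\}\mathbf 1\{\epsilon<|y|<N\}$ almost everywhere. Only the $(1,1)$ entry of $\mathbb E[G(y)(\xi\xi^\top-I)]$ can be nonzero. By Gaussian integration by parts, it equals $\mathbb E[yG'(y)]=b\beta$, where

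$$\beta=\mathbb E\big[\min\{1,y^2\}\,\mathbf 1\{\epsilon<|y|<N\}\big]\le\vartheta.$$

By (3), $L\le T/\sqrt\lambda=0.6N$. The event $1\le|\xi_1|\le3/2$ has probability greater than $1/6$. On it, $|y|<N$ and $\min\{1,y^2\}\ge\vartheta$. Therefore $\beta\ge\vartheta/6-\epsilon^2$.

Finally, $\operatorname{tr}M^2\le\kappa^2\min\{1,y^2\}(\|\xi\|^4+d)$. The last claim follows from

$$\mathbb E(\|\xi\|^4+d)\le4d^2,\qquad \mathbb E\,\xi_1^2(\|\xi\|^4+d)=(d+2)(d+4)+d\le16d^2.\qquad∎$$

**Lemma 4.** *Let $\psi(s)=-\log(1-s)-s$. If $\|v\|_A\le R$, then*

$$\Delta_{\rm prec}\le\frac{ab}d\Big(\psi(s)-\frac{a\vartheta}2+\frac1{2T}\Big).$$

*Proof.* We have $M\succeq-\kappa I\succeq-I/2$. So $\widetilde A$ is positive definite, and $\log\det(I+M)\ge\operatorname{tr}M-\operatorname{tr}M^2$.

By (1), $\lambda\|v\|^2\le1$. Raising an eigenvalue from $\lambda'<\lambda$ to $\lambda$ therefore changes $\Psi_u$ by at most $\frac12(1-\lambda'/\lambda)+\frac12\log(\lambda'/\lambda)\le0$. It suffices to bound the change from $A$ to $\widetilde A$. Since $\langle A^{1/2}v,h\rangle=s$, Lemma 3 gives

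$$\Delta_{\rm prec}\le\frac{\kappa b}2\,\frac{\vartheta s^2}{L^2}-\frac{\kappa b\vartheta}{12}+8\kappa^2d^2\vartheta+\frac{\kappa b\epsilon^2}2. \tag{6}$$

For the first term, $|s|\le LR$ implies

$$\frac\vartheta{L^2}\le\frac1{\max\{1,L\}}\le\frac{2R}{1+|s|}.$$

Also $\psi(s)=\int_0^s\frac r{1-r}\,dr\ge\frac{s^2}{2(1+|s|)}$. So the first term of (6) is at most $2\kappa Rb\,\psi(s)=(ab/d)\psi(s)$.

Next, $\kappa=1/(1536\,dm\nu\log N)\le b/(192d^2)$. The second and third terms thus sum to at most $-\kappa b\vartheta/24=-(ab/d)(a\vartheta/2)$. The last term equals $(ab/d)\,6a\epsilon^2$, and $6a\epsilon^2\le1/(2T)$. ∎

*Proof of Theorem 2.* Add Lemmas 2 and 4. By (3), $s+\psi(s)=\log(\ell(x)/\ell(u))$. ∎

## C Proof of Theorem 3

We work in the probe game. Fix $u\in K'$ and put $\eta=pab/d$. A subscript $t$ on a state or a weight denotes its value at the start of round $t$, and $\mathbb E_t$ conditions on the history up to that time.

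For base learner $j$, let $e_j=\min\{j+2^{\mathrm{val}(j)},T+1\}$. Let $t_j$ be the first $t\in\{j,\dots,e_j\}$ with $\|u-x_t^j\|_{A_t^j}>R$. If there is such a time, set $I_j=1$. Otherwise set $t_j=e_j$ and $I_j=0$. Then $t_j$ is a stopping time, and $t_j>j$.

**Lemma 5.** *For every $j$,*

$$\mathbb E_j\sum_{t=j}^{t_j-1}\Big(\log\frac{\ell_t(u)}{\ell_t(x_t^j)}-\frac1T\Big)\le\frac1\eta\,\mathbb E_j\Big[3\nu\log N-\frac{R^2}2I_j\Big].$$

*Proof.* Each step of learner $j$ has probability $p$. By Theorem 2 and optional stopping, the left side is at most

$$\eta^{-1}\,\mathbb E_j\big[\Psi_u(0,\lambda I)-\Psi_u(x^j_{t_j},A^j_{t_j})\big].$$

By (F4), the initial potential is at most $\frac12+\nu\log T\le\nu\log N$. The final potential is at least $\frac{R^2}2I_j-\frac12\log\det(A^j_{t_j}/\lambda)$.

By Lemma 3 and (3), a precision step satisfies

$$\mathbb E\operatorname{tr}\widetilde A-\operatorname{tr}A=\kappa b\beta\|g\|^2/L^2\le T^2.$$

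Raising the small eigenvalues adds at most $d\lambda$ to the trace. Hence $\mathbb E_j\operatorname{tr}A^j_{t_j}\le(T+1)d\lambda+T^3$. By the AM–GM and Jensen inequalities,

$$\mathbb E_j\log\det(A^j_{t_j}/\lambda)\le d\log(T+1+36\nu^2T^3)\le3\nu\log N.$$

These bounds prove the claim. ∎

**Lemma 6.** *Let $W_t=\sum_{j=1}^Tw_t^j$. Then $\mathbb EW_t\le2T$ for $t\le T+1$, and for every $j$,*

$$\mathbb E_j\sum_{t=j}^{t_j-1}\Big(\log\frac{\ell_t(x_t^j)}{\ell_t(x_t)}-\epsilon\Big)\le\frac1{pb}\,\mathbb E_j\Big[2\log T+\frac{W_{t_j}}{T^2}\Big].$$

*Proof.* The weight probe of learner $j$ has slope $y_j=\ell_t(x_t^j)/\ell_t(x_t)-1$. By (2), this lies in $(-1,N)$, so the weights stay positive. Since $\ell_t$ is affine, $\sum_jw_t^jy_j=0$, where the sum is over active learners. The first bound in (4) then gives $\mathbb E_tW_{t+1}\le(1+\epsilon)W_t$. As $W_1=T$, the first claim follows.

By the last bound in (4), the expected increment of $\log w^j$, given $\ell_t$, is at least $pb(\log(1+y_j)-\epsilon)$. Sum from $j$ to $t_j-1$, and use $w_j^j=1$ and $\log w\le2\log T+w/T^2$. ∎

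*Proof of Theorem 3.* Split the rounds into segments. The first starts at $j=1$. A segment that starts at $j$ ends at $t_j-1$, and the next one starts at $t_j$ if $t_j\le T$. Whether a segment starts at $j$ is known at the start of round $j$. Let $n_{\rm seg}$ be the number of segments, and let $n_{\rm exit}$ be the number with $I_j=1$.

If $I_j=0$ and another segment follows, it starts at $j+2^{\mathrm{val}(j)}$, which has a strictly larger valuation. There are only $m$ valuations. Therefore

$$n_{\rm seg}\le m(n_{\rm exit}+1). \tag{7}$$

The segments end at distinct times, so the sum of $W_{t_j}/T^2$ over the segments has expectation at most $2$. Also $1/(pb)=a/(d\eta)\le1/(24\eta)$. Summing Lemmas 5 and 6 over the segments gives

$$\mathbb E\sum_{t=1}^T\log\frac{\ell_t(u)}{\ell_t(x_t)}\le2+\frac1\eta\,\mathbb E\Big[4\nu\log N\cdot n_{\rm seg}-\frac{R^2}2n_{\rm exit}\Big]\le2+\frac{4m\nu\log N}\eta.$$

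The last step uses (7) and $R^2/2\ge4m\nu\log N$. Since $1/\eta=576\,dmR\log N$, the right side is at most $Cd\nu^{3/2}\log^5N$. Theorem 1 gives the first guarantee.

For the third guarantee, always query $0$ and apply (2).

For the second, put $a=4\sqrt{d\nu/T}\log N$. If $a>1/2$, the third guarantee implies the second. Otherwise run a single base learner, announce its mean, and take a mean step in every round. Then $A=\lambda I$ throughout, so $\|v\|_A\le1$ and $\Psi_u\ge0$. Lemma 2 and $\log(1-s)\le-s$ give

$$\mathbb E\sum_{t=1}^T\log\frac{\ell_t(u)}{\ell_t(x_t)}\le\frac{8d\nu\log^2N}a+\frac{aT}2+\frac12=4\sqrt{d\nu T}\log N+\frac12.$$

Theorem 1 completes the proof. ∎

## D Proof of Theorem 4

This section does not use the normalization of Section 2. We take $d$ larger than an absolute constant and put $S=8\sqrt{\log d}+2$.

The first lemma gives a random vector that looks Gaussian in every three-dimensional projection, but has small inner products with all points of a large body.

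**Lemma 7.** *There are a symmetric convex body $K\subset\mathbb B(0,1)$ and a bounded symmetric random vector $B\in\mathbb R^d$ such that:*

1. *$K$ contains at least half of the unit sphere, in uniform measure.*
2. *Almost surely, $|\langle B,x\rangle|\le S$ for all $x\in K$.*
3. *For every $Z\in\mathbb R^{d\times3}$ with orthonormal columns, the law of $Z^\top B$ is within $d^{-4}$ of $\mathcal N(0,I_3)$ in total variation.*

*Proof.* Draw $k=d^{30}$ independent vectors $q_i\sim\mathcal N(0,(1-1/d)I)$. Put

$$K=\{x:\ \|x\|\le1,\ |\langle q_i,x\rangle|\le S-2\ \text{ for all }i\}.$$

A fixed unit vector lies outside $K$ with probability at most $2kd^{-32}=2d^{-2}$. By Markov's inequality, property 1 holds with probability at least $1-4d^{-2}$.

Consider the sets $\{q:\|Z^\top q-y\|\le r\}$, over all $Z$, $y$ and $r$. They are sublevel sets of quadratic polynomials, so this class has VC dimension $O(d^2)$. For a class of VC dimension $V$, the expected largest deviation between empirical and true probabilities is at most $C\sqrt{V/k}$ [20, Theorem 8.3.23]. Hence, with probability at least $1/2$, the deviation is at most $Cd^{-14}$ on all these sets. Fix vectors $q_i$ that satisfy this bound and property 1.

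Let $J$ be a uniform index, $\sigma$ a uniform sign and $\xi\sim\mathcal N(0,I)$, all independent. Define

$$B=\sigma q_J+d^{-1/2}\xi\,\mathbf 1\{\|\xi\|\le2\sqrt d\}.$$

Property 2 is immediate.

For property 3, first omit the sign and the truncation. The density of $\mathcal N(0,I_3/d)$ is at most $d^{3/2}$, and its superlevel sets are balls. Integrating over these sets shows that the density of $Z^\top(q_J+d^{-1/2}\xi)$ is everywhere within $Cd^{-25/2}$ of the standard Gaussian density. Integrate the difference over the three-dimensional ball of radius $\sqrt d$, outside which the Gaussian mass is exponentially small in $d$. This bounds the total variation distance by $Cd^{-11}$. The random sign does not increase this distance, and the truncation adds at most $e^{-d/2}$. ∎

**The adversary.** Put

$$\tau^2=\frac{500\log d}d,\quad T_0=\min\Big\{T,\Big\lfloor\frac d{3200\tau^4}\Big\rfloor\Big\},\quad \theta^2=\min\Big\{1,\frac d{400\tau^2T_0}\Big\},\quad \gamma=\frac1{12S}.$$

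For large $d$ and $T\ge d$, we have $400\tau^{-2}\le T_0\le d^3$ and $\theta\ge\tau\ge2S/d$.

Draw $u$ uniformly from the unit vectors in $K$. The adversary keeps a center $\mu_t$, starting from $\mu_1=0$. Write $v_t=u-\mu_t$. Round $t$ is *live* if $t\le T_0$ and $\|v_t\|\ge1/2$. In all other rounds, $f_t=0$ and the center stays fixed.

In a live round, put $n_t=v_t/\|v_t\|$, draw a fresh copy $B_t$ of $B$, and set

$$G_t=B_t-(1-1/d)\langle B_t,n_t\rangle n_t-\theta n_t.$$

On the event $E_t=\{|\langle B_t,n_t\rangle|\le S\}$, the loss is

$$f_t(x)=-\log\big(1-\gamma\langle G_t,x-\mu_t\rangle\big). \tag{8}$$

Outside $E_t$, the loss is zero.

After the queries of a live round, a fixed measurable rule selects a matrix $Z_t=(z_1,z_2)$ with orthonormal columns whose span contains $X_t-\mu_t$ and $X_t'-\mu_t$. There are two cases.

- The round is *quiet* if $|\langle z_i,v_t\rangle|<\tau$ for both $i$. Then $\mu_{t+1}=\mu_t$.
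- Otherwise it is *correcting*. For the first $i$ with $|\langle z_i,v_t\rangle|\ge\tau$, set $\mu_{t+1}=\mu_t+\tau\,\mathrm{sign}(\langle z_i,v_t\rangle)z_i$.

A correction decreases $\|v_t\|^2$ by at least $\tau^2$. Hence $\|v_t\|\le1$ throughout, and there are at most $\tau^{-2}$ correcting rounds. In a quiet round,

$$\|Z_t^\top n_t\|^2\le8\tau^2. \tag{9}$$

On $E_t$, every $x\in K$ satisfies

$$|\langle G_t,x-\mu_t\rangle|\le|\langle G_t,x-u\rangle|+|\langle G_t,v_t\rangle|\le(4S+2)+2\le6S.$$

So $e^{-f_t}$ is affine with values in $[1/2,3/2]$. The loss $f_t$ depends only on $u$, earlier queries and $B_t$. Thus this is a valid adversary.

**Lemma 8.** *Given $u$, the past and the current queries, the expected regret of a round is at least $\gamma\theta/32$ if it is quiet, and at least $-3\gamma\theta$ if it is correcting.*

*Proof.* The event $E_t$ is symmetric in $B_t$, and it has probability at least $1/2$ by Lemma 7. By symmetry, $\mathbb E[G_t\mid E_t]=-\theta n_t$. Since $-\log(1-r)\ge r$, either query $x$ satisfies

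$$\mathbb E[f_t(x)\mid E_t]\ge-\gamma\theta\langle n_t,x-\mu_t\rangle\ge-3\gamma\theta\|Z_t^\top n_t\|.$$

Here we used that $x-\mu_t$ lies in the span of $Z_t$ and has norm at most $3$. Also, on $E_t$,

$$-f_t(u)=\log\Big(1+\gamma\|v_t\|\Big(\theta-\frac{\langle B_t,n_t\rangle}d\Big)\Big)\ge\log\Big(1+\frac{\gamma\theta}4\Big)\ge\frac{\gamma\theta}8.$$

The bound for correcting rounds follows. In a quiet round, (9) gives expected regret at least $\frac12\gamma\theta(\frac18-9\tau)\ge\gamma\theta/32$. ∎

**Lemma 9.** *With probability at least $1/2$, all of the first $T_0$ rounds are live.*

*Proof.* We define a transcript that ends with the last live round. It contains the learner's random seed and two items for each live round:

- the vector $Y_t=Z_t^\top G_t\in\mathbb R^2$;
- one of nine symbols. One symbol means that the round is quiet. The other eight give the index and sign of the correction, and say whether $\|v_{t+1}\|<1/2$.

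On $E_t$, the feedback at a query $x$ is $-\log(1-\gamma\langle Y_t,Z_t^\top(x-\mu_t)\rangle)$. Extend this formula by $0$ where the logarithm is undefined. With this feedback rule, any transcript determines the queries, the matrices $Z_t$ and the centers, without reference to $u$.

*Gaussian comparison.* Let $P_u$ be the law of the transcript when every $B_t$ is replaced by a standard Gaussian vector and the feedback is always computed from $Y_t$. Both $Y_t$ and $E_t$ depend on $B_t$ only through its projection onto a three-dimensional subspace containing $z_1,z_2,n_t$. By Lemma 7, the real and Gaussian processes can be coupled to agree except with probability

$$T_0\big(d^{-4}+2e^{-S^2/2}\big)\le2/d. \tag{10}$$

*Information bound.* Define a reference law $P_0$ that does not depend on $u$. Under $P_0$, the seed has its usual law, and each $Y_t$ is an independent standard Gaussian vector. Independently, each symbol is quiet with probability $1-d^{-3}$ and takes each other value with probability $d^{-3}/8$. The transcript ends at round $T_0$, or earlier if a symbol says so.

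Put $h_t=Z_t^\top n_t$. Under $P_u$, given the past, the symbol is determined, and

$$Y_t\sim\mathcal N\big(-\theta h_t,\ I_2-(1-d^{-2})h_th_t^\top\big).$$

With $r_t=(1-d^{-2})\|h_t\|^2$, the relative entropy of this law to $\mathcal N(0,I_2)$ is

$$\tfrac12\big(\theta^2\|h_t\|^2-r_t-\log(1-r_t)\big).$$

In a quiet round this is at most $4\theta^2\tau^2+32\tau^4$ by (9), and the symbol contributes at most $2d^{-3}$. In a correcting round it is at most $\frac12+\log d$, and the symbol contributes $\log(8d^3)$. The chain rule and the choice of parameters give

$$\mathrm{KL}(P_u\|P_0)\le T_0\big(4\theta^2\tau^2+32\tau^4+2d^{-3}\big)+\frac{5\log d}{\tau^2}\le\frac{3d}{100}+2\le\frac d{25}. \tag{11}$$

*Early stopping.* Let $\mu$ be the final center, and let $\mathcal D=\{\|u-\mu\|<1/2\}$. If one of the first $T_0$ rounds is not live, then $\mathcal D$ occurs. On $\mathcal D$ we have $\mu\ne0$ and $\langle u,\mu/\|\mu\|\rangle\ge\sqrt3/2$.

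For a unit vector $n$ and $0\le r<1$, the spherical cap $\{u:\langle u,n\rangle\ge r\}$ has measure at most $e^{-dr^2/2}$ [3, Lemma 2.2]. Under $P_0$, the center $\mu$ is independent of $u$. By property 1 of Lemma 7, the event $\mathcal D$ then has probability at most $2e^{-3d/8}$.

For any two laws, data processing gives $\mathrm{KL}(P\|P')\ge P(\mathcal D)\log(1/P'(\mathcal D))-\log2$ (see [4] for background). Apply this to the joint laws of $u$ and the transcript. By (11), the probability of $\mathcal D$ in the Gaussian process is at most

$$\frac{d/25+\log2}{3d/8-\log2}\le\frac14.$$

By (10), its probability in the real process is at most $1/4+2/d\le1/2$. ∎

*Proof of Theorem 4.* By Lemma 9, the expected number of live rounds is at least $T_0/2$. At most $\tau^{-2}$ of them are correcting, and rounds that are not live have zero regret. Lemma 8 and $T_0\ge400\tau^{-2}$ give

$$\mathbb E\,\mathrm{Reg}_T(u)\ge\gamma\theta\Big(\frac{T_0/2-\tau^{-2}}{32}-3\tau^{-2}\Big)\ge\frac{\gamma\theta T_0}{128}=\frac\gamma{128}\min\Big\{T_0,\ \frac{\sqrt{dT_0}}{20\tau}\Big\}.$$

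This expectation includes the draw of $u$, so the same bound holds for some fixed $u\in K$. Substituting $\gamma$, $\tau$ and $T_0$ gives the stated bound for $\alpha=1$. Dividing the losses by $\alpha$ gives the general case. ∎
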